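\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Track}{\mathsf{Track}}
\newcommand{\Mstar}{M^{\star}}
\newcommand{\Nf}{N_{\mathrm{full}}}
\newcommand{\Ne}{N_{\mathrm{early}}}
\newcommand{\Nn}{N_{\mathrm{narrow}}}

\title{The Optimal Volume--Coverage Tradeoff in\\ Online Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conformal prediction, an algorithm announces a subset of $[0,1]$ on each of $T$ days and makes a mistake if that day's point falls outside it. Srinivas (SODA 2026) asked how few mistakes are possible on arbitrary sequences if the average volume must be within a factor $\mu$ of the shortest fixed interval, of length at least $w$, that misses at most $\alpha T$ points. For $\mu>3$ that work achieves $O\big((\alpha T+1)\log(1/w)/\log\mu\big)$ mistakes, with a lower bound that is smaller by up to a $\log(1/\alpha)$ factor.

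We determine the answer up to absolute constants for every $\mu\ge1$. For $\mu\ge2$ it is
$\Theta\big((\alpha T+1)\log(1/w)/(\log\mu+\log\log(1/w))\big)$, capped at $T$, so neither earlier bound is tight. For every fixed $\mu>1$ we also find the leading constant as $w\to0$. Even $\mu=1$, which allows no loss in volume, is achievable with $O\big((\alpha T+1)(\log(1/w)+\log(2/\alpha))\big)$ mistakes. The algorithm is deterministic and plays intervals. The lower bound applies to randomized algorithms that play arbitrary sets.

With randomization, the algorithm extends to general set families and costs, including unions of intervals and of boxes. We also settle the tradeoff for maximum volume, where the dependence on $1/(\mu-1)$ is exponentially worse.
\end{abstract}

\tableofcontents

\section{Introduction}

A conformal predictor outputs a set that is meant to contain the next observation \citep{VGS}. It is judged by its \emph{coverage}, which is how often the set contains the observation, and by its \emph{efficiency}, which is how small the set is. Classical coverage guarantees require exchangeable data. Online methods, beginning with \citet{GC}, remove this requirement by measuring coverage as an average over time.

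\citet{Sri} brought efficiency into the online setting by comparing the algorithm's average volume to that of the best fixed interval in hindsight. On arbitrary data the two goals conflict: a good volume approximation forces the miscoverage rate to exceed its target by a multiplicative factor. That work determines the factor when the volume bound must hold \emph{on every day} and the approximation ratio is above $3$. For the original objective of \emph{average} volume it leaves a logarithmic gap, and it has no guarantee on arbitrary sequences for ratios of $3$ or less. We address both points.

\begin{quote}\it\centering
How much coverage must be given up, on arbitrary data, for each level of efficiency, all the way down to no loss in volume?
\end{quote}

\paragraph{Problem statement.}
The algorithm knows a horizon $T$, a miscoverage rate $\alpha\in[0,1)$, a scale lower bound $w\in(0,1)$ (called $\mathsf{minwidth}$ by \citealp{Sri}), and a ratio $\mu\ge1$. On day $t$ it plays a set $C_t\subseteq[0,1]$ and then sees $y_t\in[0,1]$. It makes a \emph{mistake} if $y_t\notin C_t$. We write $|C|$ for Lebesgue measure, and assume that algorithms are measurable. Put
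\[ q=\lfloor\alpha T\rfloor+1 .\]
A closed interval is \emph{feasible on day $t$} if it misses fewer than $q$ of $y_1,\dots,y_t$. Let $\opt_t$ be the least length of such an interval, and let $V_t=\max\{\opt_t,w\}$. Both are nondecreasing in $t$ and at most $1$. The final value $\opt_T$ is the benchmark $\opt_S(\alpha)$ of \citet{Sri}. An algorithm is \emph{$\mu$-efficient} if on every sequence
\[ \E\Big[\frac1T\sum_{t=1}^T|C_t|\Big]\le\mu V_T ,\]
where the expectation is over the algorithm's randomness. Let $\Mstar$ be the infimum, over $\mu$-efficient algorithms, of the worst-case expected number of mistakes. If $\mu w\ge1$ one may play $[0,1]$ every day, so our lower bounds assume $\mu w\le1/2$.

\subsection{Results}

Our bounds use the following quantities:
\begin{equation}\label{eq:params}
L=\ln\frac1w,\qquad \delta=\mu-1+\frac qT,\qquad \Lambda=\ln\Big(1+\frac1\delta\Big),\qquad \kappa=\frac L\Lambda,\qquad F=\frac{L+\Lambda}{\ln(2+\kappa)} .
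\end{equation}
All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute.

\paragraph{Results for average volume.}
The best earlier bounds we know of are Corollary 2.2 and Theorem 4.1 of \citet{Sri}:
\[
\Mstar=O\Big(\frac{qL}{\ln\mu}\Big)\ \text{ for }\mu>3,
\qquad
\Mstar=\Omega\Big(\min\Big\{T,\frac{\alpha T L}{\ln\mu+\ln(1/\alpha)}\Big\}\Big).
\]
We improve both, and the new bounds match.

\begin{theorem}[Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower}]\label{thm:main}
For all $T$, $\alpha$, $w$ and $\mu\ge1$ with $\mu w\le1/2$,
\[ \Mstar=\Theta\big(\min\{T,\ qF\}\big). \]
Along any sequence of such parameters with $\kappa\to\infty$, $F\to\infty$ and $qF/T\to0$,
\[ \Mstar=(1+o(1))\,qF .\]
Both upper bounds are attained by a deterministic algorithm that plays intervals.
\end{theorem}

Three special cases show what the formula says. We omit the cap at $T$.
\begin{itemize}
\item For $\mu\ge2$ we have $\Lambda=\Theta(1/\mu)$, so $\Mstar=\Theta\big(qL/(\ln\mu+\ln L)\big)$. For constant $\mu>3$ this saves a factor of order $\log\log(1/w)$ over the earlier algorithm.
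\item For any fixed $\mu>1$ and $w\to0$, we have $\Mstar=(1+o(1))\,qL/\ln L$, provided this is $o(T)$. To first order, ratio $1.01$ costs the same as ratio $100$.
\item For $\mu=1+\varepsilon$ with $0\le\varepsilon\le1$, we have $\Mstar=\Theta\big(q\Lambda+qL/\ln(2+L/\Lambda)\big)$, where $\Lambda=\ln\big(1+\frac{1}{\varepsilon+q/T}\big)$. The dependence on $1/\varepsilon$ is logarithmic, and $\varepsilon=0$ is allowed.
\end{itemize}

The upper bound comes from Algorithm~\ref{alg:main}. It calls a subroutine $\Track(v,g)$, given in Lemma~\ref{lem:track}, which plays intervals of length at most $v+g$ and makes few mistakes as long as $\opt_t\le v$. On each day of such a call we charge the algorithm the \emph{cap} $u_t=v+g$, even if the interval played is shorter.

\begin{algorithm}[t]
\caption{Budgeted search for the optimal scale}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $T,q,w,\mu$ and a parameter $K\ge64$. All steps stop after day $T$.
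\STATE \textbf{Idle days.} On days $t\le2q$, play $[0,0]$ with cap $u_t=0$.
\STATE \textbf{Warm-up.} If $\opt_{2q}\le w$, run $\Track(w,\delta w/2)$ through the first day $s$ with $\opt_s>w$.
\WHILE{days remain}
\STATE Let $t$ be the last completed day.
\STATE Compute the \emph{clock} $\tau_t=(\mu-1)T+t-q$ and the \emph{balance} $B_t=\tau_tV_t-\sum_{s\le t}u_s$.
\STATE Set the duration $D=\lceil\tau_t/K\rceil$, the margin $m=B_t/(2D)$, and $v=V_t+m/4$.
\STATE \textbf{Phase.} Run $\Track(v,3m/4)$ through the first day $s$ with $\opt_s>v$ or $s=t+D$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{Results for other set families.}
\citet{Sri} asks for online guarantees against unions of intervals, in higher dimensions, and for costs other than volume. The schedule in Algorithm~\ref{alg:main} uses no geometry, so it applies to all three.

\begin{theorem}[Informal version of Theorem~\ref{thm:general} and Corollary~\ref{cor:boxes}]
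Against any family of $n$ sets with costs in $[0,1]$, a randomized algorithm achieves any ratio $\mu\ge1$ in average cost with $O\big((1+F)(q+\ln n)\big)$ expected mistakes. Against unions of $s$ boxes in $[0,1]^d$, the optimal number of mistakes is still $\Theta(\min\{T,qF\})$ once $q\ge sd\ln(4sd\mu T/w)$.
\end{theorem}

\paragraph{Results for maximum volume.}
If the volume bound must hold on each day, the bound $qL/\ln\mu$ of \citet{Sri} is tight for large $\mu$. We complete the picture down to $\mu=1$.

\begin{theorem}[Informal version of Theorem~\ref{thm:max}]
Under a constraint on maximum volume, the optimal number of mistakes is $\Theta(\min\{T,qL/\ln\mu\})$ for deterministic algorithms, and $\Theta(\min\{T,qL/\ln\mu,\sqrt{qLT}\})$ for randomized ones.
\end{theorem}

So when $q/T$ is small, ratio $1+\varepsilon$ costs $\Theta(qL/\varepsilon)$ mistakes for maximum volume, but only $O(q(L+\ln(2/\varepsilon)))$ for average volume.

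\subsection{Technical Overview}

This subsection gives intuition. The proofs do not rely on it.

\paragraph{Playing large sets for a short time.}
The algorithm of \citet{Sri} plays an interval about $\mu$ times longer than the current optimum. After about $q$ mistakes, it knows that the optimum has grown by a factor of order $\mu$. A constraint on average volume also permits an interval $K$ times longer, for a $1/K$ fraction of the horizon. If the adversary forces $q$ mistakes in that time, the optimum grows by a factor of order $K$, which pays for the long interval. If the adversary waits, it uses up $T/K$ days, and it can do so only $K$ times. This suggests $L/\ln K+K$ phases, which is about $L/\ln L$ for the best $K$.

\paragraph{Challenges for ratios near $1$.}
When $\mu=1+\varepsilon$, the margin we can afford at the start is tiny, and searching in steps of $1+\varepsilon$ is too slow. However, an increase in the optimum raises the allowance of \emph{past} days too. We therefore track the unspent allowance, which we call the balance, and stake half of it on each phase. A phase lasts for a $1/K$ fraction of the current clock. It either multiplies the balance by $\Omega(K)$ or multiplies the clock by $1+1/K$. The balance can grow by a total factor of about $e^{L+\Lambda}$ and the clock by $e^\Lambda$. This gives $(L+\Lambda)/\ln K+K\Lambda$ phases, and optimizing $K$ gives $F$.

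\paragraph{Challenges for the lower bound.}
We start from the construction of \citet{Sri}, in which the scale grows in blocks and the algorithm cannot tell whether the current block consists of outliers. We change it in three ways. We spread the outliers thinly over a long block, so that covering them is expensive. We draw the other points uniformly from the previous scale, so that the algorithm cannot save volume there. Finally, we choose each new scale just beyond what the algorithm's balance can pay for.

\subsection{Related Work}

\paragraph{Efficiency on arbitrary sequences.}
The closest work is \citet{Sri}. From it we take the model, the rule of discarding an interval only after more than $\alpha T$ misses, the search over scales, the observation that feasible intervals overlap, and the outline of the lower bounds. \citet{YZYW} also allow the comparator a budget of mistakes. For a one-parameter nested family and a budget of $q-1$, their Theorem 4.6 gives additive regret $O(\sqrt{qT})$ and excess miscoverage $O(\sqrt{q/T})$. They handle convex costs that change over time, which we do not. For volume, Corollary~\ref{cor:upper} with $\mu=1$ and $w=\sqrt{q/T}$ gives the same additive loss with $O(q\ln(2T/q))$ mistakes. The general difficulty of competing with a benchmark that meets a constraint only on average goes back to \citet{MTY}.

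\paragraph{Efficiency on stochastic data.}
\citet{GSSV} prove volume optimality against unions of intervals in the batch setting. \citet{GKMS} study efficiency against a stochastic benchmark under limited feedback. \citet{Liu} determines the cost in volume of a running quota on mistakes for i.i.d.\ data. These benchmarks differ from ours.

\paragraph{Techniques.}
Our subroutines are instances of weighted majority \citep{LW} and Hedge \citep{FS}. Treating the slack in a competitive guarantee as a budget to be spent is a known device; see for example \citet{HKS}. Our contribution on the algorithmic side is the schedule by which the budget is spent, and its analysis.

\section{Algorithmic Guarantees for Average Volume}

We first describe the subroutine. With a wide margin, one interval contains all the short feasible intervals. With a narrow margin, we run weighted majority on candidates built from order statistics of the data. Using the data, rather than a fixed grid, keeps the number of candidates in a phase at $O(q)$ however small the margin is.

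\begin{lemma}[Tracking at a Fixed Scale]\label{lem:track}
Let $t_0\ge2q$, $v\ge\opt_{t_0}$ and $g>0$, and put $r=(v-\opt_{t_0})/g$. There is a deterministic procedure $\Track(v,g)$ that starts on day $t_0+1$ and plays intervals of length at most $v+g$, with the following guarantee. For any $t_1>t_0$ with $\opt_{t_1-1}\le v$, its number of mistakes on days $t_0+1,\dots,t_1$ is at most
\[ q\quad\text{if } g\ge v,\qquad\text{and at most}\quad 6q+3\log_2(1+r)\quad\text{in all cases.}\]
\end{lemma}

\begin{proof}
Fix an interval $I$ with $|I|\le v$ that is feasible on day $t_1-1$, and hence on day $t_0$. The intervals below are intersected with $[0,1]$ before they are played.

Suppose $g\ge v$. Let $c$ be the median of $y_1,\dots,y_{2q-1}$, and play $[c-v,c+v]$ every day. An interval that avoids $c$ misses at least $q$ of these points. So $c\in I$, and $I\subseteq[c-v,c+v]$. There are thus at most $q-1$ mistakes before day $t_1$, and at most one on that day.

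Suppose $g<v$. Sort the first $t_0$ points as $z_1\le\dots\le z_{t_0}$. The \emph{candidates} are the intervals
\[ [\,z_i-hg,\ z_i-hg+v+g\,],\qquad i\in\{1,\dots,q\},\quad h\in\{0,\dots,\lceil r\rceil\}. \]
There are $n\le2q(1+r)$ of them. We claim that one contains $I$. Say that $i-1$ of the sorted points lie to the left of $I$. Then $i\le q$, and at most $q-i$ lie to the right of $I$, so $I\supseteq J=[z_i,z_{t_0-q+i}]$. The interval $J$ is feasible on day $t_0$, so $|J|\ge\opt_{t_0}$. Hence the left endpoint $\ell$ of $I$ satisfies $0\le z_i-\ell\le|I|-|J|\le rg$. The candidate with $h=\lceil(z_i-\ell)/g\rceil$ has its left endpoint in $(\ell-g,\ell]$, and so it contains $I$.

Give each candidate weight $1$, and halve this weight whenever the candidate misses a new point. Order the candidates by left endpoint and play a weighted median. All candidates have the same length. So a point to the right of the median is also missed by every earlier candidate, and a point to its left is missed by every later one. Each mistake therefore multiplies the total weight by at most $3/4$. If there are $M$ mistakes before day $t_1$, the candidate containing $I$ shows that $2^{-(q-1)}\le n(3/4)^M$. Thus $M\le3(q-1+\log_2n)$. Adding one for day $t_1$ and using $\log_2(2q)\le q$ gives the bound.
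\end{proof}

We now analyze the schedule for a general $K$. To get the leading constant, we also show that all but $O(K\Lambda+1)$ phases fall in the cheaper case of Lemma~\ref{lem:track}.

\begin{theorem}[Guarantee for Budgeted Search]\label{thm:upper}
Fix $T$, $\alpha\in[0,1)$, $w\in(0,1)$, $\mu\ge1$ and $K\ge64$. There is a number
\[ P=\frac{L+\Lambda}{\ln(K/16)}+O(K\Lambda+1) \]
such that, on every sequence, Algorithm~\ref{alg:main}
\begin{enumerate}[(i)]
\item has $\sum_t|C_t|\le\sum_tu_t\le(\mu T-q)V_T$,
\item runs at most $P$ phases, and
\item makes at most $qP$ mistakes.
\end{enumerate}
\end{theorem}

\begin{proof}
The claims are immediate if $T\le2q$, so assume $T>2q$. Define $\tau_t$ and $B_t$ for all $t\ge2q$ as in the algorithm. We have $\tau_{2q}=\delta T\ge q$ and $\mu\le1+\delta=\delta e^\Lambda$, so
\begin{equation}\label{eq:clock}
1\le\delta T\le\tau_t\le e^\Lambda\delta T,\qquad B_t\le\tau_tV_t\le e^\Lambda\delta T .
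\end{equation}

\emph{Volume.} Let $t$ be day $2q$ or a day of the warm-up. The caps so far sum to $(t-2q)(w+\delta w/2)$, and $\tau_t=\delta T+(t-2q)$. Hence
\begin{equation}\label{eq:start}
B_t\ge\tau_t(V_t-w)+\delta Tw/2>0 .
\end{equation}
Next consider a phase. Write $\tau,V,B$ for the values just before it, and $\tau',V',B'$ for the values at its end. Assume inductively that $B>0$, so that $m>0$ and the call to $\Track$ is well defined. The phase has $\tau'-\tau\le D$ days, each with cap $V+m$. Therefore
\begin{equation}\label{eq:balance}
B'=B-(\tau'-\tau)m+\tau'(V'-V)\ \ge\ B/2+\tau'(V'-V)\ >0 .
\end{equation}
It follows that $B_T>0$. Since $\tau_T=\mu T-q$, this proves (i).

\emph{Number of phases.} We may assume there is at least one phase. Set aside the last one. Call any other phase \emph{full} if it lasts $D$ days, and \emph{early} otherwise. Let $\Nf$ and $\Ne$ count these. A full phase has $\tau'\ge(1+1/K)\tau$, so (\ref{eq:clock}) gives
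\begin{equation}\label{eq:full}
\Nf\le\frac{\Lambda}{\ln(1+1/K)}\le(K+1)\Lambda .
\end{equation}
An early phase has $D\ge2$, so $\tau>K$ and $D\le2\tau/K$. It ends because the optimum exceeds $V+m/4$. Hence
\begin{equation}\label{eq:early}
V'-V>\frac m4\ge\frac{KB}{16\tau}.
\end{equation}
By (\ref{eq:balance}), an early phase multiplies the balance by at least $K/16$, and a full phase by at least $1/2$. By (\ref{eq:clock}) and (\ref{eq:start}), the balance grows by a total factor of at most $2e^{L+\Lambda}$. So $(K/16)^{\Ne}2^{-\Nf}\le2e^{L+\Lambda}$. As $K/16\ge4$,
\begin{equation}\label{eq:earlycount}
\Ne\le\frac{L+\Lambda}{\ln(K/16)}+\frac{\Nf+1}{2}.
\end{equation}
With (\ref{eq:full}), this proves (ii). So far we have used only that $\opt_t$ is a nondecreasing sequence in $[0,1]$.

\emph{Number of narrow phases.} Call an early phase \emph{narrow} if $m<2V$, and let $\Nn$ count these. Consider the ratio $\rho=B/(\tau V)\in(0,1]$. Before the first phase, $\rho\ge e^{-\Lambda}/2$ by (\ref{eq:clock}) and (\ref{eq:start}).

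In any phase $D\le\tau$, because $\tau\ge1$ and $K\ge2$. So $\tau'\le2\tau$, and (\ref{eq:balance}) gives
\[ \rho'\ge\frac{\rho V/4+(V'-V)}{V'}\ge\frac\rho4 .\]
In an early phase, (\ref{eq:early}) shows that $\xi=(V'-V)/V$ is at least $K\rho/16\ge4\rho$. Then (\ref{eq:balance}) gives
\[ \rho'\ge\frac{\xi}{1+\xi}\ge\min\{1/2,\ 2\rho\} .\]
In a narrow phase, (\ref{eq:early}) also gives $2V>m\ge K\rho V/4$, so $\rho<1/8$.

Now follow $\min\{\rho,1/2\}$. It never drops in an early phase, at least doubles in a narrow phase, and drops by a factor of at most $4$ in a full phase. Hence $2^{\Nn}4^{-\Nf}\le e^\Lambda$, and
\begin{equation}\label{eq:narrow}
\Nn\le2\Nf+2\Lambda .
\end{equation}

\emph{Mistakes.} Each call to $\Track(v,g)$ ends no later than the first day with $\opt_t>v$, so Lemma~\ref{lem:track} covers the whole call. The idle days cost at most $2q$. The warm-up has $r\le2/\delta$, and costs at most $6q+3+5\Lambda$. Every phase starts with $V_t=\opt_t$, so it has $r=1/3$ and costs at most $8q$. An early phase that is not narrow has $3m/4\ge V+m/4$, and costs at most $q$. The total is at most
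\[ 8q+3+5\Lambda+q\Ne+8q(\Nn+\Nf+1). \]
Substituting (\ref{eq:full}), (\ref{eq:earlycount}) and (\ref{eq:narrow}) proves (iii).
\end{proof}

It remains to choose $K$.

\begin{corollary}[Optimal Algorithm for Average Volume]\label{cor:upper}
With $K=64+\kappa/\ln^2(2+\kappa)$, Theorem~\ref{thm:upper} holds with $P=O(1+F)$. This is $O(F)$ if $\mu w\le1/2$. If $\kappa\to\infty$ and $F\to\infty$, it holds with $P=(1+o(1))F$. The algorithm is deterministic, so these guarantees also hold against an adaptive adversary.
\end{corollary}

\begin{proof}
The ratio $\ln(2+\kappa)/\ln(K/16)$ is a continuous function of $\kappa\in[0,\infty)$ that tends to $1$. In particular it is bounded. Also,
\[ \frac{K\Lambda}{F}\le\frac{64\ln(2+\kappa)}{1+\kappa}+\frac1{\ln(2+\kappa)}, \]
which is bounded and tends to $0$. This gives the first and third claims.

If $\mu w\le1/2$, then $\delta\le\mu$ gives $\Lambda\ge1/(2\mu)\ge w$. So $2+\kappa\le2+w^{-2}\le w^{-3}$, and $F\ge1/3$.
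\end{proof}

\section{Algorithmic Guarantees for Other Set Families}

Now let the points lie in any space $\mathcal Y$. Let $c$ assign costs in $[0,1]$ to subsets of $\mathcal Y$, with $c(\emptyset)=0$. For a family $\mathcal H$ that includes $\mathcal Y$, let $\opt^{\mathcal H}_t$ be the infimum cost of a member that misses fewer than $q$ of $y_1,\dots,y_t$. Say that a finite family $\mathcal G$ \emph{covers} $\mathcal H$ if each $H\in\mathcal H$ lies in some $G\in\mathcal G$ with $c(G)\le c(H)+w/(\mu T)$. A finite family covers itself.

Only the subroutine has to change. We use the standard bound for Hedge with multiplier $1-\theta$.

\begin{fact}[\citealp{LW,FS}]\label{fact:hedge}
Given at most $n$ experts and $\theta\in(0,1/2]$, there is a randomized rule for following one expert each day with this guarantee. On any fixed sequence on which some expert makes at most $k$ mistakes, the rule makes at most $(1+\theta)k+(\ln n)/\theta$ mistakes in expectation.
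\end{fact}

\begin{theorem}[General Families and Costs]\label{thm:general}
Let $\mu\ge1$, let $\mathcal G$ cover $\mathcal H$, and let $n\ge\max\{2,|\mathcal G|\}$. There is a randomized algorithm that plays sets in $\mathcal G\cup\{\emptyset\}$ and always has average cost at most $\mu\max\{\opt_T^{\mathcal H},w\}$. On every fixed sequence, its expected number of mistakes is at most
\[ (P+3)\Big(q+O\big(\sqrt{q\ln n}+\ln n\big)\Big)=O\big((1+F)(q+\ln n)\big), \]
where $P$ is as in Corollary~\ref{cor:upper}.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main} with $\opt^{\mathcal G}_t$ in place of $\opt_t$, and play $\emptyset$ on idle days. Implement $\Track(v,g)$ by Fact~\ref{fact:hedge}, with experts $\{G\in\mathcal G:c(G)\le v\}$ and $\theta=\min\{1/2,\sqrt{(\ln n)/q}\}$. Keep the cap $v+g$. The schedule then depends only on the input sequence, and not on the random choices.

Parts (i) and (ii) of Theorem~\ref{thm:upper} still hold, since $\opt^{\mathcal G}_t$ is nondecreasing in $[0,1]$. So the total cost is at most
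\[ (\mu T-1)\max\{\opt^{\mathcal G}_T,w\}\le(\mu T-1)\Big(1+\frac1{\mu T}\Big)\max\{\opt^{\mathcal H}_T,w\}\le\mu T\max\{\opt^{\mathcal H}_T,w\}. \]
There are at most $P+1$ calls. On the day before a call ends we have $\opt^{\mathcal G}_t\le v$, so some expert makes at most $q$ mistakes during the call. By Fact~\ref{fact:hedge}, the call costs $q+O(\sqrt{q\ln n}+\ln n)$ mistakes in expectation. The idle days add at most $2q$.
\end{proof}

\section{Lower Bound for Average Volume}

The hard sequence consists of $N$ blocks. In block $j$, most points are uniform on $[0,x_{j-1}]$, and a few \emph{probes} fall in a new shell $(x_{j-1},x_j]$. Until the $q$th probe arrives, all the probes could be outliers. The algorithm must therefore pay for covering the shell out of its balance. The number $b_{j-1}$ below is an upper bound on that balance, and its recurrence mirrors (\ref{eq:balance}).

\begin{lemma}[Block Construction]\label{lem:blocks}
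Let $\eta\in(0,1/4]$. Let $n_1,\dots,n_N\ge2q/\eta$ be integers, put $t_j=n_1+\dots+n_j$, and suppose $t_N\le T$. Define
\[ a=(\mu-1)T+2Nq,\qquad b_0=aw,\qquad d_j=\frac{b_{j-1}}{\eta^2n_j},\qquad b_j=b_{j-1}+(a+t_j)d_j . \]
If $w+d_1+\dots+d_N\le1$, then $\Mstar\ge(1-2\eta)Nq$.
\end{lemma}

\begin{proof}
Fix a $\mu$-efficient algorithm. We may assume that it makes at most $Nq$ expected mistakes on every sequence, since otherwise there is nothing to prove. Put $t_0=0$, $x_0=w$, $x_j=x_{j-1}+d_j$, $A_j=(x_{j-1},x_j]$ and $p_j=q/(\eta n_j)\le1/2$.

Define a random sequence $Y$ with independent days. Block $j$ consists of the days in $(t_{j-1},t_j]$. Each of these days is a \emph{probe} with probability $p_j$, in which case its point is uniform on $A_j$. Otherwise its point is uniform on $[0,x_{j-1}]$. After day $t_N$ all points are $0$. We show that each block causes at least $(1-2\eta)q$ expected mistakes. The lemma then follows by averaging over $Y$.

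Fix $j$. Let $\sigma$ be the day of the $q$th probe in block $j$, or $t_j+1$ if there is no such probe. Define a second sequence $Y'$ that equals $Y$ before day $\sigma$, and has fresh uniform points from $[0,x_{j-1}]$ from day $\sigma$ on. Run the algorithm on $Y$ and on $Y'$ with the same random seed, and call its sets $C_t$ and $C'_t$. The event $\{t\le\sigma\}$ is determined before day $t$, and on this event $C_t=C'_t$.

\emph{Step 1: little volume is spent on the shell.} Fewer than $q$ points of $Y'$ lie outside $[0,x_{j-1}]$, and $x_{j-1}\ge w$. Efficiency gives
\begin{equation}\label{eq:total}
\sum_{t=1}^T\E|C'_t|\le\mu Tx_{j-1}.
\end{equation}
Let $s_t=x_{i-1}$ if $t$ lies in a block $i<j$, and let $s_t=x_{j-1}$ for all $t>t_{j-1}$. Given the past and the seed, the law of $Y'_t$ is a mixture that puts weight at least $1/2$ on the uniform distribution over $[0,s_t]$. So the probability of a mistake on day $t$ of $Y'$ is at least
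\[ \frac{s_t-\E|C'_t\cap[0,s_t]|}{2s_t}\ge\frac{s_t-\E|C'_t\cap[0,s_t]|}{2x_{j-1}} .\]
These probabilities sum to at most $Nq$, so
\begin{equation}\label{eq:core}
\sum_{t=1}^T\E|C'_t\cap[0,s_t]|\ge\sum_{t=1}^Ts_t-2Nq\,x_{j-1}.
\end{equation}
The shell $A_j$ is disjoint from every $[0,s_t]$. Subtracting (\ref{eq:core}) from (\ref{eq:total}) gives
\begin{equation}\label{eq:shell}
\sum_{t=1}^T\E|C'_t\cap A_j|\le ax_{j-1}+\sum_{i<j}n_i(x_{j-1}-x_{i-1})=aw+\sum_{i<j}(a+t_i)d_i=b_{j-1}.
\end{equation}

\emph{Step 2: most probes are missed.} Consider the probes of $Y$ in block $j$ on days $t\le\sigma$. In an unending sequence of trials, the waiting time for $q$ probes has mean $q/p_j=\eta n_j$. By Markov's inequality, the block has at least $q$ probes with probability at least $1-\eta$. So the expected number of probes under consideration is at least $(1-\eta)q$. By (\ref{eq:shell}), the expected number of them that are covered is
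\[ \sum_{t=t_{j-1}+1}^{t_j}\frac{p_j}{d_j}\,\E\big[\mathbf 1\{t\le\sigma\}\,|C_t\cap A_j|\big]\le\frac{p_jb_{j-1}}{d_j}=\eta q .\]
The others are mistakes, and their expected number is at least $(1-2\eta)q$.
\end{proof}

We next choose block lengths that grow geometrically, like the algorithm's phases. Starting the progression at the geometric midpoint of the clock's range makes the first shells very thin. This is what produces the additive $\Lambda$ in the numerator of $F$.

\begin{lemma}[Choice of Block Lengths]\label{lem:lengths}
Let $w\le1/2$ and $\eta\in(0,1/4]$. If an integer $N\ge1$ satisfies
\begin{equation}\label{eq:condition}
Nq\le\frac{\eta T}{6}\qquad\text{and}\qquad N\ln\Big(36\eta^{-4}(1+N/\Lambda)^{1+\eta}\Big)\le L+\frac\Lambda2 ,
\end{equation}
then $\Mstar\ge(1-2\eta)Nq$.
\end{lemma}

\begin{proof}
Put $z=N/\Lambda$, $h=1/(2z)$ and $H=\delta Te^{\Lambda/2}$. Set
\[ \nu_j=\tfrac12H\big(e^{jh}-e^{(j-1)h}\big),\qquad n_j=\lceil\nu_j+2q/\eta\rceil\le\nu_j+3q/\eta .\]
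We check the hypotheses of Lemma~\ref{lem:blocks}. Since $Nh=\Lambda/2$ and $\delta(e^\Lambda-1)=1$, we have $\sum_j\nu_j=\frac12\delta T(e^\Lambda-e^{\Lambda/2})\le T/2$. The first condition in (\ref{eq:condition}) then gives $t_N\le T$.

Next we bound the growth of $b_j$. Since $(\mu-1)T\le H$ and $2\le1/\eta$,
\begin{equation}\label{eq:atj}
a+t_j\le He^{jh}+4Nq/\eta .
\end{equation}
For the first term, $He^{jh}/n_j\le2/(1-e^{-h})\le2+2/h=2+4z$. For the second, $n_j\ge\nu_1\ge Hh/2$ gives
\begin{equation}\label{eq:nj}
q/n_j\le\delta T/n_j\le4ze^{-\Lambda/2}.
\end{equation}
As $q/n_j\le1$, we also have $q/n_j\le(4ze^{-\Lambda/2})^\eta$. Using $\Lambda e^{-\eta\Lambda/2}\le2/(e\eta)$,
\[ Nq/n_j\le4^\eta z^{1+\eta}\Lambda e^{-\eta\Lambda/2}\le2z^{1+\eta}/\eta .\]
Substituting both bounds in (\ref{eq:atj}),
\[ \frac{b_j}{b_{j-1}}=1+\frac{a+t_j}{\eta^2n_j}\le1+\frac{2+4z}{\eta^2}+\frac{8z^{1+\eta}}{\eta^4}\le R,\qquad\text{where } R=9\eta^{-4}(1+z)^{1+\eta}. \]
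Finally, $a\le2N\delta T$, so (\ref{eq:nj}) gives
\[ d_j\le\frac{awR^{j-1}}{\eta^2n_j}\le8Nz\eta^{-2}R^{j-1}e^{-L-\Lambda/2}\le\tfrac12NR^Ne^{-L-\Lambda/2}. \]
Since $N^2\le4^N$, the sum of the $d_j$ is at most $\frac12(4R)^Ne^{-L-\Lambda/2}$. By the second condition in (\ref{eq:condition}), this is at most $1/2\le1-w$.
\end{proof}

\begin{theorem}[Lower Bound for Average Volume]\label{thm:lower}
If $\mu\ge1$ and $\mu w\le1/2$, then $\Mstar\ge\frac1{480}\min\{T,qF\}$. If also $\kappa\to\infty$, $F\to\infty$ and $qF/T\to0$, then $\Mstar\ge(1-o(1))qF$.
\end{theorem}

\begin{proof}
We first show that $\Mstar\ge q/16$. Let each day independently be a probe with probability $p=q/(4T)$. Probes are uniform on $[0,1]$, and all other points are $0$. Let $\sigma$ be the day of the $q$th probe, or $T+1$ if there is none. Markov's inequality gives $\Pr[t\le\sigma]\ge3/4$ for every $t\le T$. Replacing all points from day $\sigma$ on by $0$ gives a sequence with $V_T=w$, and does not change $C_t$ for $t\le\sigma$. Hence $\sum_t\E[\mathbf 1\{t\le\sigma\}|C_t|]\le\mu wT\le T/2$. The expected number of mistakes is at least
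\[ p\sum_t\E\big[\mathbf 1\{t\le\sigma\}(1-|C_t|)\big]\ge p\Big(\frac{3T}4-\frac T2\Big)=\frac q{16}. \]

Now take $\eta=1/4$ and $N=\lfloor\min\{F,T/q\}/30\rfloor$. If $N=0$, then $\min\{T,qF\}<30q$ and the bound just proved suffices. Otherwise $Nq\le T/24$ and $N/\Lambda\le1+\kappa$. Since $36\eta^{-4}=9216<2^{13.75}$, the left side of the second condition in (\ref{eq:condition}) is at most $15N\ln(2+\kappa)\le(L+\Lambda)/2$. Lemma~\ref{lem:lengths} gives $\Mstar\ge Nq/2\ge\min\{T,qF\}/120$.

For the asymptotic claim, fix $\eta\in(0,1/4]$ and take $N=\lfloor(1-2\eta)F\rfloor$. Eventually $N\ge1$, $Nq\le\eta T/6$ and $N/\Lambda\le1+\kappa$. Since $\Lambda=o(L)$, the left side of the second condition is at most
\[ (1-2\eta)F\big(\ln(36\eta^{-4})+(1+\eta)\ln(2+\kappa)\big)=(1-2\eta)(1+\eta+o(1))L , \]
which is eventually below $L$. Thus $\liminf\Mstar/(qF)\ge(1-2\eta)^2$. Let $\eta\to0$.
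\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The lower bound also shows that Theorem~\ref{thm:general} is optimal for natural families. Unions of intervals are the case $d=1$ below.

\begin{corollary}[Unions of Boxes]\label{cor:boxes}
Let $\mathcal H$ be the family of unions of $s$ axis-parallel boxes in $[0,1]^d$, with volume as the cost. Suppose that $\mu\ge1$, $\mu w\le1/2$ and $q\ge sd\ln(4sd\mu T/w)$. Among algorithms with expected average volume at most $\mu\max\{\opt_T^{\mathcal H},w\}$, the optimal worst-case expected number of mistakes is $\Theta(\min\{T,qF\})$.
\end{corollary}

\begin{proof}
Round each box outward to the grid of spacing $1/k$, where $k=\lceil2sd\mu T/w\rceil$. This adds volume at most $2sd/k$ to a union. We get a cover $\mathcal G$ with $\ln|\mathcal G|\le2sd\ln(k+1)\le2q$. Theorem~\ref{thm:general} and $F\ge1/3$ give the upper bound.

For the lower bound, we turn an algorithm for $\mathcal H$ into one for intervals. Draw independent uniform points $U_t\in[0,1]^{d-1}$. When the given algorithm plays $C_t$, play $\{y:(y,U_t)\in C_t\}$, and then feed it $(y_t,U_t)$. Mistakes and expected volumes are preserved. Also $\opt^{\mathcal H}_T\le\opt_T$, because $I\times[0,1]^{d-1}\in\mathcal H$ for every interval $I$. The new algorithm is therefore $\mu$-efficient, and Theorem~\ref{thm:lower} applies.
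\end{proof}

\section{Tight Bounds for Maximum Volume}

Algorithm~\ref{alg:main} gains by moving volume from one day to another. We now determine what is possible when this is forbidden. We read $L/\ln\mu$ as $\infty$ when $\mu=1$.

\begin{theorem}[Tradeoff for Maximum Volume]\label{thm:max}
Let $\mu\ge1$ and $\mu w\le1/2$. Among algorithms with $\E\max_t|C_t|\le\mu V_T$ on every sequence, the optimal worst-case expected number of mistakes is
\begin{enumerate}[(i)]
\item $\Theta(\min\{T,\ qL/\ln\mu\})$ for deterministic algorithms, and
\item $\Theta(\min\{T,\ qL/\ln\mu,\ \sqrt{qLT}\})$ for randomized algorithms.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The bound $T$ is trivial. Let $\mu>1$. After $2q$ idle days, repeat the following: with $V$ the current value of $V_t$, run $\Track(\sqrt\mu V,(\mu-\sqrt\mu)V)$ through the first day on which the optimum exceeds $\sqrt\mu V$. All lengths are at most $\mu V_T$, and there are at most $1+2L/\ln\mu$ calls. The first call has $r\le1/(\sqrt\mu-1)\le2/\ln\mu$, and the others have $r\le1$. By Lemma~\ref{lem:track} there are $O(q+qL/\ln\mu)$ mistakes, for any $\mu>1$ and $w\le1/2$. When $\mu w\le1/2$, the second term dominates.

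For the remaining bound in (ii), put $\gamma=\sqrt{qL/T}$ and run this algorithm with ratio $e^\gamma$. View each of its intervals as a circle, and delete a uniformly random arc that makes up a $1-e^{-\gamma}\le\gamma$ fraction of it. The sets now have volume at most $V_T$. The expected number of mistakes is $O(q+qL/\gamma)+\gamma T=O(\sqrt{qLT})$.

\emph{Lower bounds.} Any prefix $y_1,\dots,y_{t-1}$ can be continued inside a shortest feasible interval, and then $V_T=V_{t-1}$. So after every prefix,
\begin{equation}\label{eq:perday}
\E|C_t|\le\mu V_{t-1}.
\end{equation}
For an integer $N\ge1$, put $\beta=e^{L/N}$ and $x_j=w\beta^j$, so that $x_N=1$.

For (i), take $N=\lceil L/\ln\mu\rceil-1\ge L/(2\ln\mu)$, or $N=T$ if $\mu=1$. Then $\beta>\mu$. Stage $j\in\{1,\dots,N\}$ lasts $q$ days, and on each we choose a point of $[0,x_j]\setminus C_t$. Such a point exists by (\ref{eq:perday}), because fewer than $q$ earlier points exceed $x_{j-1}$, and so $V_{t-1}\le x_{j-1}$. This forces $\min\{T,Nq\}$ mistakes.

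For (ii), put $\lambda=\max\{2\ln\mu,\gamma\}$, $N=\max\{1,\lfloor L/\lambda\rfloor\}\ge L/(2\lambda)$ and $p=1-1/\beta$. We claim that
\[ 1-\mu/\beta\ge p/2\qquad\text{and}\qquad p\ge\tfrac12\min\{1,\lambda\}. \]
If $L\ge\lambda$, these follow from $\beta\ge e^\lambda\ge\mu^2$. Otherwise $\beta=1/w$, and they follow from $\mu w\le1/2$.

In stage $j$, draw points uniformly from $[0,x_j]$. Call a point a probe if it exceeds $x_{j-1}$, which has probability $p$. The stage ends with its $q$th probe, and after stage $N$ all points are $0$. On each day of stage $j$ we again have $V_{t-1}\le x_{j-1}$. By (\ref{eq:perday}), the probability of a mistake on such a day, given the prefix, is at least $1-\mu/\beta\ge p/2$. If $t-1\le Nq/(2p)$, then by Markov's inequality day $t$ belongs to some stage with probability at least $1/2$. The expected number of mistakes is therefore at least
\[ \frac p4\min\Big\{T,\frac{Nq}{2p}\Big\}\ge\frac1{16}\min\Big\{T,\ \lambda T,\ \frac{qL}\lambda\Big\}\ge\frac1{32}\min\Big\{T,\ \frac{qL}{\ln\mu},\ \sqrt{qLT}\Big\}. \qedhere\]
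\end{proof}

\section{Future Directions}

Theorem~\ref{thm:main} settles the order of the tradeoff for intervals on arbitrary sequences. The following questions remain open.
\begin{itemize}
\item \emph{Constants at small aspect ratio.} We find the leading constant only when $L/\Lambda\to\infty$. What is it when $w$ is fixed, $\mu=1$ and $\alpha\to0$?
\item \emph{Richer families.} The algorithm of Theorem~\ref{thm:general} is randomized, enumerates a cover, and pays for the size of the cover in every phase. For unions of intervals, can a fast deterministic algorithm do as well? What is the right bound when $q$ is small?
\item \emph{Features.} When the prediction set depends on a feature, the volume of a fixed rule varies from day to day. Our analysis needs a nondecreasing lower bound on the final benchmark, and it is not clear what the best such bound is in that setting.
\end{itemize}

\end{document}
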